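# Information Gathering in Networks at a Doubly Logarithmic Price of Visibility

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must an explorer pay for seeing only the contacts of its own contacts? In the information gathering model of Singla, Horvitz, Kohli, White and Krause, the best known bounds on the cost of exploration have order $\gamma\log\Delta$, where $\gamma$ is the domination number of the network and $\Delta$ is its maximum degree. We show that limited visibility does not force this logarithm. With one-hop visibility and unrestricted computation, our randomized algorithm NetSweep exposes any network using $O(\gamma\log\log\min\{\gamma,\Delta\})$ selections in expectation. Randomization is essential: the optimal deterministic bound is $\Theta(\gamma\log\Delta)$, and it is attained in polynomial time. NetSweep also works when nodes publish only part of their contact lists, subject to a layering condition. In that wider setting we prove that $\Theta(\gamma\log\log\gamma)$ is optimal, with $\gamma$ measured on the published lists.

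## 1 Introduction

The letter-forwarding experiments of Milgram [1967] showed that people can find their way through a network that none of them can see. A person looking for experts in an organization faces a similar task. Every approach to a colleague has a cost, and it reveals only a little more of the network. *Must the price of this limited view grow with the number of contacts that people have?*

**Information gathering.** Singla et al. [2015] model the task as growing a connected set of nodes until a submodular utility reaches a quota. Their algorithm NetExp explores by building a connected dominating set, or *backbone*. This contributes $O(\gamma^c\log\Delta)$ to its cost, where $\gamma^c$ is the size of a smallest backbone. Their lower bound for this term is $\gamma^c$.

**The logarithmic factor.** The remaining factor $\log\Delta$ is usually regarded as optimal because dominating sets are hard to approximate. That hardness holds even when the whole network is visible, so it says nothing about the price of visibility. When a selection means asking a person for help, selections may be much scarcer than computation. We therefore count selections alone. We work with one-hop visibility, which Singla et al. identify as the setting of real social networks.

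### 1.1 Overview of our approach

The nodes of an optimal dominating set are themselves nodes that need to be dominated. As fewer of them remain hidden, the exposed ones dominate more of the network, which in turn exposes more of the hidden ones. We turn this feedback into doubly exponential progress. Our contributions are:

- A randomized algorithm with expected cost $O(\gamma\log\log\min\{\gamma,\Delta\})$. This improves the best known ratio exponentially and gives a bound independent of the degrees.
- Matching bounds $\Theta(\gamma\log\Delta)$ for deterministic policies. On networks with $\gamma^c\le4$, randomized exploration has constant cost while deterministic exploration has unbounded cost.
- A tight doubly logarithmic bound for networks with partial contact lists.

In the original model, we do not know whether the remaining doubly logarithmic factor is necessary.

## 2 Related Work

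**Backbones from local knowledge.** Guha and Khuller [1998] obtain ratio $2\ln\Delta+O(1)$ with two-hop visibility. Borgs et al. [2012] obtain expected ratio $O(\log\Delta)$ with one hop, by following each greedy choice with a random newly exposed neighbor. Khuller and Yang [2016] lower the ratio for local algorithms to $(1+o(1))\ln\Delta$. All of these run in polynomial time. To our knowledge, no sublogarithmic ratio was known at one hop for any running time, and no logarithmic ratio was known there without randomization. Unlike the algorithm of Borgs et al., ours use the identities of the neighbors of exposed nodes, which the model of Singla et al. provides.

**Covering with hidden or arriving data.** Sen and Muralidhara [2010] study set cover when incidences must be queried. They obtain a logarithmic approximation with a polylogarithmic overhead in queries. For nodes that arrive online, Doron Arad et al. [2026] prove an $\Omega(\log\Delta)$ lower bound for domination, even under random arrival order. In our setting the policy chooses where to look next.

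**Borrowed ideas.** Selecting a node in order to expose its unknown dominator is the idea of Borgs et al. Arguing that each step either covers or learns is in the spirit of the LearnOrCover algorithm of Gupta et al. [2021]. Our deterministic algorithm derandomizes that of Borgs et al. by a pessimistic estimator [Raghavan, 1988], a method also used for online set cover [Alon et al., 2003].

## 3 Problem Statement

We use the model of Singla et al. with $l_{deg}=l_{val}=1$.

**The network.** Let $G=(V,E)$ be a connected undirected graph with at least two nodes and maximum degree $\Delta$. Write $N[v]$ for $v$ together with its neighbors, and $N[A]=\bigcup_{v\in A}N[v]$. Let $\gamma$ be the least size of a set $D$ with $N[D]=V$, and let $\gamma^c\ge\gamma$ be the least size of a connected such set. Let $d(v)$ be the distance from the initial node $v^o$ to $v$.

**Local visibility.** The selected set starts as $S=\{v^o\}$. A node is *covered* if it lies in $N[S]$. A policy may select any covered node, and it sees $N[v]$ for every covered $v$. An uncovered node is *visible* if it has a covered neighbor. Thus $S$ is a backbone exactly when no uncovered node is visible. The policy is not told $|V|$, $\gamma$ or $\Delta$.

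**Task and cost.** A nonnegative monotone submodular utility $f$ can be evaluated on sets of covered nodes. The goal is $f(S)\ge Q$, and the cost is $|S|$. Let $\mathrm{VOpt}$ be a smallest set of value at least $Q$, ignoring connectivity and visibility. The instance is fixed before the policy tosses its coins. Throughout, $\log\log x$ stands for $\log_2\log_2(x+4)$.

## 4 Our Algorithm NetSweep

### 4.1 Overview of basic approach

**Special case: two hops.** With $l_{deg}=2$, the problem is easy. While some node is at distance three from $S$, select a shortest path to it. These endpoints and $v^o$ have disjoint closed neighborhoods, so there are at most $\gamma$ of them. Afterwards the whole graph is visible, and a minimum dominating set can be attached at cost $2\gamma$. The total is at most $5\gamma$. With one hop, nodes at distance three cannot be seen, and this argument fails.

**Squaring the hidden fraction.** Here is the intuition for one hop. Suppose that a fraction $\delta$ of an optimal dominating set is still uncovered. To *probe* a visible uncovered node $u$ means to select a covered neighbor of $u$ and then $u$ itself. This covers the dominator of $u$.

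Only $\delta\gamma$ dominators remain to be found. Probes that find one with probability $\delta$ therefore cost $O(\gamma)$ in total. If no such probe can be guaranteed, the minimax theorem provides a random set of $\gamma$ covered nodes that misses each visible node with probability at most $\delta$. This applies to the hidden dominators too, provided they are visible, so their fraction falls to $\delta^2$.

### 4.2 Cover-probe dilemma

The policy does not know $\gamma$, and distant nodes become visible late. We therefore work in rounds $t=1,2,\dots$ and let a schedule move outward from $v^o$.

**Ages and tolerances.** Let $\hat d(u)\ge d(u)$ be the distance from $v^o$ to $u$ using only edges with a covered endpoint. In round $t$, a visible uncovered node $u$ has *age* $t-2\hat d(u)$. It is *due* if its age is at least one. Define

$$\delta_a=1\quad(a\le0),\qquad \delta_1=\tfrac18,\qquad \delta_{a+1}=\delta_a^{4/3},\qquad \tau_a=\tfrac1{16}\delta_a^{1/4}\quad(a\ge1).$$

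A due node $u$ of age $a$ has *tolerance* $\tau(u)=\tau_a$.

**The game.** In the finite zero-sum game $\Gamma_k$, the minimizer chooses a set $A$ of at most $k$ covered nodes, and the maximizer chooses a due node $u$. The payoff is $\mathbf 1[u\notin N[A]]/\tau(u)$. The policy can compute this game from its current view. By the minimax theorem, one of two cases holds.

- **Cover.** The value is at most one. Then some distribution on sets $A$ satisfies $\Pr[u\notin N[A]]\le\tau(u)$ for every due $u$.
- **Probe.** The value exceeds one. Then some distribution on due nodes $u$ satisfies $\mathbb E\big[\mathbf 1[u\notin N[A]]/\tau(u)\big]>1$ for every allowed $A$.

### 4.3 Algorithm NetSweep

> **Procedure Sweep($b$).** For $t=1,2,\dots$, until $S$ is a backbone:
>
> 1. For $k=0,1,2,\dots$, recomputing ages each time:
>    - If no node is due, go to Step 2.
>    - If $\Gamma_k$ is in the Cover case, draw $A$, select it, and go to Step 2.
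>    - Otherwise draw $u$ from the Probe distribution and probe it.
> 2. Select a smallest set of covered nodes that dominates all visible uncovered nodes of age at least $b$.
>
> **Algorithm NetSweep.** For $B=2,4,8,\dots$, until $S$ is a backbone:
>
> - Let $b$ be the least integer with $\delta_{b-3}\le1/(8B)$.
> - Run Sweep($b$) from the current $S$. Abandon the run if it attempts to add more than $B$ nodes.

Step 1 raises its budget $k$ by one after each probe, so it needs no estimate of $\gamma$. Step 2 finishes each distance layer exactly, at a time when all of its dominators are likely to be covered.

## 5 Performance Analysis

All proofs are in the appendices.

### 5.1 Analysis for randomized policies

**Theorem 1.** *For $l_{deg}=1$, NetSweep always terminates with a backbone $S$ containing $v^o$, and*

$$\mathbb E|S|=O\big(\gamma\log\log\min\{\gamma,\Delta\}\big).$$

*Consequently, for $l_{deg}=l_{val}=1$, the quota $Q$ can be reached at expected cost*

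$$O\big(\gamma\log\log\min\{\gamma,\Delta\}\big)+|\mathrm{VOpt}|.$$

If only marginal gains of $f$ are available, greedy completion reaches $(1-\beta)Q$ with $\lceil|\mathrm{VOpt}|\ln(1/\beta)\rceil$ further selections [Nemhauser et al., 1978]. NetSweep can also be interleaved with the exploitation steps of NetExp by ignoring the nodes those steps select.

The games $\Gamma_k$ have exponential size, and superpolynomial computation is needed under standard assumptions. Dominating set is NP-hard to approximate within $c\log|V|$ for some $c>0$ [Raz and Safra, 1997]. A polynomial-time policy with the backbone bound of Theorem 1 would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 5.2 Analysis for deterministic policies

The known logarithmic guarantee does not need randomization.

**Theorem 2.** *For $l_{deg}=1$, a deterministic polynomial-time policy builds a backbone containing $v^o$ of size at most $6\gamma(1+\ln(\Delta+1))$.*

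Unlimited computation cannot improve its order, even when the task is to find a single node.

**Theorem 3.** *Let $r\ge6$ and $g\ge1$ be integers, and let $l_{deg}=l_{val}=1$. For every deterministic policy that always reaches the quota, there is an instance with $\gamma^c\le4g$, $\Delta\le2^{4r+1}$ and $|\mathrm{VOpt}|=1$ on which the policy selects more than $rg$ nodes.*

### 5.3 Analysis for partial contact lists

Suppose that each node $v$ publishes a list $L(v)$ with $v\in L(v)\subseteq N[v]$. Selecting $v$ still reveals and covers $N[v]$, but for an unselected covered node the policy sees only $L(v)$. Let $\gamma_L$ be the least number of lists whose union is $V$.

In this setting, $d(v)$ denotes the distance from $v^o$ along arcs $w\to u$ with $u\in L(w)$. The lists are *layered* if $d$ is finite and $|d(u)-d(w)|\le1$ whenever $u\in L(w)$. Full lists are layered and give the original model, with $\gamma_L=\gamma$.

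**Theorem 4.** *With layered lists, a backbone can be built at expected cost $O(\gamma_L\log\log\min\{\gamma_L,\Delta\})$. Conversely, for every sufficiently large power of two $k$ and every randomized policy, there is a layered instance with $\gamma_L\le k+1$ on which building a backbone has expected cost $\Omega(k\log\log k)$.*

Any further improvement in terms of $\gamma$ must therefore use a property of full lists that NetSweep ignores. The natural candidate is that all edges between a hidden node and the covered nodes are visible.

## 6 Conclusions and Future Work

One-hop visibility forces the factor $\log\Delta$ on deterministic policies. For randomized policies it forces no dependence on the degrees, and it costs at most a doubly logarithmic factor. These are asymptotic results about information; we have not optimized constants or run experiments. The main open question is whether expected cost $O(\gamma)$ is possible with full lists. It would also be useful to identify classes of networks on which the games $\Gamma_k$ can be solved efficiently.

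## A Proof of Theorem 1

**The schedule.** The sequences $\delta_a$ and $\tau_a$ are nonincreasing, and they satisfy

$$\delta_{a+1}+\tau_a\delta_{a-1}\le\delta_a\quad(a\ge1),\tag{1}$$

$$c_0:=\sum_{a\ge-1}\frac{\delta_{a-1}}{\tau_{a+2}}<\infty.\tag{2}$$

For (1), we have $\delta_{a+1}=\delta_a\cdot\delta_a^{1/3}\le\delta_a/2$. Also $\tau_1\delta_0\le1/16=\delta_1/2$, and $\tau_a\delta_{a-1}=\delta_a/16$ for $a\ge2$. For (2), the term with index $a\ge2$ equals $16\,\delta_{a-1}^{11/27}$, and these terms decrease at least geometrically.

We first analyze an uninterrupted run of Sweep($b$), with $b\ge4$, from any connected set containing $v^o$. Rounds after termination are treated as empty. Fix a minimum dominating set $D$. For every node $u$, fix $z(u)\in D$ with $u\in N[z(u)]$.

**Lemma 1.** *A node $v$ is uncovered after round $t$ with probability at most $\delta_{t-2d(v)}$. If $t-2d(v)\ge b$, it is certainly covered.*

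*Proof.* Fix a shortest path $v_0=v^o,v_1,\dots,v_{d(v)}=v$. Let $p(t,j)$ be the probability that one of $v_0,\dots,v_j$ is uncovered after round $t$. We show $p(t,j)\le\delta_{t-2j}$ by induction on $t$. This is trivial if $j=0$ or $a:=t-2j\le0$.

Otherwise, suppose that $v_0,\dots,v_{j-1}$ are covered at the start of round $t$ and $v_j$ is not. Then $\hat d(v_j)=j$, so $v_j$ is due with tolerance $\tau_a$ for as long as it stays uncovered in this round. Either a probe covers it, or Step 1 ends in the Cover case and misses it with conditional probability at most $\tau_a$. By induction and (1),

$$p(t,j)\le p(t-1,j-1)+\tau_a\,p(t-1,j)\le\delta_{a+1}+\tau_a\delta_{a-1}\le\delta_a.$$

The second claim follows by induction on $j$. In round $2j+b$, the nodes $v_0,\dots,v_{j-1}$ are already covered. If $v_j$ is still uncovered at Step 2, it has age $b$, and that step covers it. ∎

In particular, the run terminates.

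**Lemma 2.** *The expected total cost of Step 1 is $O(\gamma\min\{b,\log\log\Delta\})$.*

*Proof.* Let $D_t$ consist of those $z\in D$ for which $t-2d(z)\ge-1$ and some node of $N[z]$ is uncovered at the start of round $t$. If $u$ is due at any moment of round $t$, then $d(z(u))\le\hat d(u)+1$. Hence

$$z(u)\in D_t\qquad\text{and}\qquad\tau(u)\ge\tau_{t-2d(z(u))+2}.\tag{3}$$

If a round makes $K$ probes, the set $A$ that it may then select has size at most $K$. So Step 1 costs at most $3K$ in that round. Call a probe *early* if its index satisfies $k<|D_t|$, and *late* otherwise.

*Early probes.* There are at most $\sum_t|D_t|$ early probes. Fix $z\in D$ and put $a=t-2d(z)\ge-1$. Every $u\in N[z]$ satisfies $t-1-2d(u)\ge a-3$. By Lemma 1,

$$\Pr[z\in D_t]\le\min\{1,(\Delta+1)\delta_{a-3}\},$$

and this probability is zero when $a\ge b+3$. The quantity $(\Delta+1)\delta_{a-3}$ falls below one after $O(\log\log\Delta)$ terms, and then at least halves at every step. Summing over $a$ and $z$ gives

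$$\mathbb E\sum_t|D_t|=O(\gamma\min\{b,\log\log\Delta\}).$$

*Late probes.* When $u$ is probed and $z(u)$ was uncovered just before the probe, give $z(u)$ a credit of $1/\tau(u)$.

Condition on the history just before a late probe is drawn. The set $A^*=D_t\cap N[S]$ has at most $k$ elements, so it is allowed in $\Gamma_k$. By (3), if $u\notin N[A^*]$, then $z(u)$ is uncovered. The Probe inequality for $A^*$ thus shows that the conditional expected credit exceeds one. So the expected number of late probes is at most the expected total credit.

Probing $u$ covers $z(u)$, so each $z$ is credited at most once. It can be credited in round $t$ only if $a=t-2d(z)\ge-1$ and $z$ is uncovered after round $t-1$. The latter event has probability at most $\delta_{a-1}$ by Lemma 1. By (3), the credit is at most $1/\tau_{a+2}$. By (2), the expected total credit is at most $c_0\gamma$. ∎

**Lemma 3.** *With probability at least $1-\gamma\delta_{b-3}$, the total cost of Step 2 is at most $3\gamma$.*

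*Proof.* By Lemma 1, with the stated probability every $z\in D$ is covered after round $2d(z)+b-3$. Assume that this happens.

A node $u$ handled by Step 2 in round $t$ has $t-2d(u)\ge b$. It was uncovered after round $t-1$, so Lemma 1 forces $t=2d(u)+b$. Thus Step 2 acts only in rounds $2j+b$, and then only on nodes at distance $j$.

At the start of round $2j+b$, all members of $\{z\in D:|d(z)-j|\le1\}$ are covered, and they dominate every node at distance $j$. Their number bounds the cost of Step 2 in that round. Each $z$ is counted for at most three values of $j$. ∎

**Combining the runs.** For budget $B$ we have $b\ge4$ and $b=O(\log\log B)$. By Lemma 2, Step 1 of the uninterrupted run has expected cost at most $C\gamma\log\log\min\{B,\Delta\}$, for an absolute constant $C$. There is a power of two $B^*=O(\gamma\log\log\min\{\gamma,\Delta\})$ such that every $B\ge B^*$ satisfies

$$B\ge3\gamma+8C\gamma\log\log\min\{B,\Delta\}.$$

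By Markov's inequality and Lemma 3, a run with such a budget is abandoned with probability at most $1/8+\gamma/(8B)\le1/4$, whatever happened earlier. Therefore

$$\mathbb E|S|\le1+B^*+\sum_{i\ge0}4^{-i}2^iB^*=1+3B^*.$$

No run with $B\ge|V|$ is abandoned, so NetSweep always terminates. All nodes are then covered, and $\mathrm{VOpt}$ can be found by exhaustive search and added to $S$. ∎

## B Proof of Theorem 2

**The policy.** Every node $z$ has a weight $w_z$, initially one. Only weights of covered nodes are ever changed. While $S$ is not a backbone, perform the following step.

1. Choose a covered node $v$ with the most uncovered neighbors, and let $C$ be the set of these neighbors.
2. For each covered $z$, put $p_z=|N[z]\cap C|/|C|$.
3. Choose $u\in C$ minimizing
$$\sum_{z\text{ covered}}w_z\,\frac{1+\mathbf 1[u\in N[z]]}{1+p_z},$$
and replace each of these weights by its summand.
4. Select $v$ and then $u$.

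There are at most $|V|$ steps, and the weights are rationals of polynomial length. So the policy runs in polynomial time.

**Bounding the weights.** The average of the displayed sum over $u\in C$ is the current total weight of the covered nodes. Hence $\sum_{z\in V}w_z\le|V|\le\gamma(\Delta+1)$ throughout. For a minimum dominating set $D$, concavity of the logarithm gives

$$\sum_{z\in D}\ln w_z\le\gamma\ln(\Delta+1).\tag{4}$$

**Counting the steps.** Let $m_z$ count the steps in which $z$ was already covered and $u\in N[z]$. In every step, $u$ has a dominator in $D$. Either that dominator was already covered, or the step covers it. So there are at most $\gamma+\sum_{z\in D}m_z$ steps.

Suppose that a covered node $z$ has $s>0$ uncovered neighbors before a step and $s'$ after it. The greedy choice gives $|C|\ge s$, so $p_z\le(s-s')/s$. If $s=0$, then $p_z=0$. Thus the values $p_z$ sum over all steps to at most $\sum_{i\le\Delta}1/i\le1+\ln\Delta$.

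Since $1+p\le e^p$, the final weight satisfies $\ln w_z\ge m_z\ln2-1-\ln\Delta$. With (4), this gives

$$|S|\le1+2\gamma\left(1+\frac{1+2\ln(\Delta+1)}{\ln2}\right)\le6\gamma(1+\ln(\Delta+1)).\qquad∎$$

## C Proof of Theorem 3

**A matrix.** Put $M=4^r$. There is a matrix $R\in\{0,1\}^{M\times M}$ with two properties:

- Any $r$ rows have a column in which they are all zero.
- Any $r$ columns have a row in which they are all one.

Indeed, for $r\ge6$ a uniformly random matrix fails with probability at most $2M^r(1-2^{-r})^M\le2\exp(r^2\ln4-2^r)<1$.

**The network.** There are $g$ blocks. Each has a hub, brokers $x_1,\dots,x_M$ adjacent to the hub, and clients $(i,j)\in[M]^2$. Broker $x_{i'}$ is adjacent to client $(i,j)$ exactly when $R_{i'j}=1$. The hubs form a path that starts at $v^o$. There are no other edges between blocks.

Edges between clients of a block are fixed as the policy runs. When a selection covers new clients, we place no edges among them. We join a newly covered client $(i,j)$ to a still uncovered client $(i',j')$ exactly when $R_{i'j}=0$. This fixes every edge that the policy can see. For now, all utility queries are answered with zero.

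**Completing a block.** Suppose that at most $r$ brokers and clients of a block have been selected. Choose $j^*$ with $R_{ij^*}=0$ for every selected broker $x_i$. Choose $i^*$ with $R_{i^*j}=1$ for every selected client $(i,j)$. By the two adjacency rules, the client $y=(i^*,j^*)$ is uncovered.

After answering the $r$-th such selection, we complete the block by joining $y$ to all its other uncovered clients. The remaining undecided pairs become non-edges.

The set $\{x_{i^*},y\}$ now dominates every client of the block. Uncovered clients are dominated by $y$. A covered client $(i,j)$ is adjacent to $x_{i^*}$ if $R_{i^*j}=1$, and to $y$ otherwise. Adding the hub and one broker adjacent to $y$, which exists by the second property of $R$, gives a connected dominating set of the block. Hence $\gamma^c\le4g$. All degrees are at most $2M^2=2^{4r+1}$.

**Placing the value.** Let $y$ be the special client of the last block to be completed. Set $f(A)=\mathbf 1[y\in A]$ and $Q=1$. Until that block is completed, $y$ is uncovered, so all answers given were correct for this instance.

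If the policy stopped earlier, we could complete the unfinished blocks in the same way, and it would miss the quota. Being deterministic, it therefore selects at least $r$ nodes other than the hub in every block of the resulting fixed instance. Together with $v^o$, this is more than $rg$ nodes. ∎

## D Proof of Theorem 4

### D.1 Upper bound

Call an uncovered node visible if a covered node lists it, and compute $\hat d$ along the lists of covered nodes. Replace neighborhoods by lists in the payoff of $\Gamma_k$, in Step 2, and in the definitions of $D$, $z(u)$ and $D_t$.

Appendix A uses the following facts about the network:

- Selecting a node covers its list, which has at most $\Delta+1$ elements.
- Selecting $u$ covers $z(u)$.
- $|d(u)-d(z(u))|\le1$.
- $\hat d(v)\ge d(v)$, with equality once the earlier nodes of a shortest path to $v$ are covered.

All four hold for layered lists, so the proof applies with $\gamma_L$ in place of $\gamma$.

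### D.2 Lower bound

**The instance.** There are $k2^k$ disjoint *groups*, each with $k$ *members*. Every member has a private broker adjacent to it and to $v^o$. The brokers and $v^o$ list all their neighbors.

For every member $u$ and group $P$, choose $\pi_P(u)\in P$ uniformly. Declare each member *open* or *closed* by a fair coin. All these choices are independent. An open member $x\in P$ is joined to, and lists, every other member $u$ with $\pi_P(u)=x$. Members list nothing else except themselves.

Brokers have $d=1$ and members have $d=2$, so the lists are layered. With probability at least $1-e^{-k}$, some group is entirely open. Its lists and that of $v^o$ contain all nodes, so then $\gamma_L\le k+1$.

**A stronger policy.** Fix the policy's coins. We show it all the maps $\pi_P$ and let it select any member at any time. A selection of a broker is replaced by a selection of its member, so from now on $S$ is a set of members. A member $x\in P$ is *revealed* if

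- (a) $x\in S$, or
- (b) $x=\pi_P(u)$ for some $u\in S$, or
- (c) $\pi_{P'}(x)$ is an open member of $S$ for some group $P'$.

The policy is told which revealed members are open. Every covered member is revealed, and this information determines the original view. So it suffices to bound the time needed to reveal all members. We may assume that each step selects a new member, and that the policy continues for as long as we consider it.

Let $s_P$ be the number of open members of $P$ in $S$. Put

$$\mu(S)=(1-1/k)^{|S|}\prod_P(1-s_P/k),\qquad\mu_i=2^{-8^i},\qquad h_i=\mu_i^2k.$$

Let $T=\Theta(\log\log k)$ be the largest integer with $\mu_T\ge k^{-1/4}$. For $1\le i\le T$, the number $h_i$ is an integer and $h_i\ge\sqrt k$. Call a group *$i$-promising* for $S$ if at least $k-h_i$ of its members are revealed and open.

**Few groups are promising.** Let $\mathcal E_1$ be the following event. For every $i\le T$ and every $S$ with $|S|\le k^2$ and $\mu(S)\ge\mu_i$, fewer than $k^4/2$ groups disjoint from $S$ are $i$-promising. We show that $\Pr[\mathcal E_1]=1-o(1)$.

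Fix $i$ and $S$, and condition on states of the members of $S$ for which $\mu(S)\ge\mu_i$. Fix a group $P$ disjoint from $S$ and a set $J\subseteq P$ of size $k-h_i$. Each $x\in J$ escapes rule (c) with probability $\lambda=\prod_{P'}(1-s_{P'}/k)$. These events are independent of each other, of the states in $P$, and of the loads $n_x=|\{u\in S:\pi_P(u)=x\}|$.

Loads of independently thrown balls are negatively associated [Dubhashi and Ranjan, 1998]. In particular, $\mathbb E\prod_x\phi(n_x)\le\prod_x\mathbb E\phi(n_x)$ for every nonnegative nondecreasing $\phi$. Hence all of $J$ is open and revealed with probability

$$2^{-|J|}\,\mathbb E\prod_{x\in J}\big(1-\lambda\mathbf 1[n_x=0]\big)\le2^{-|J|}(1-\mu(S))^{|J|}.$$

The expected number of $i$-promising groups disjoint from $S$ is therefore at most

$$k\,2^{h_i}\binom k{h_i}e^{-\mu_i(k-h_i)}\le k\Big(\frac{2e}{\mu_i^2}\Big)^{h_i}e^{-\mu_i(k-h_i)}\le ke^{-\mu_ik/2}\le\frac12.$$

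Here we used $k^{-1/4}\le\mu_i\le1/256$ and took $k$ large.

The events for different groups $P$ depend on disjoint sets of random variables. So at least $k^4/2$ of them occur with probability at most $2^{-k^4/2}$. There are at most $T(k^22^k+1)^{k^2}\le2^{2k^3}$ pairs $(i,S)$, and a union bound proves the claim.

**Groups that the policy finds have many closed members.** Condition on the maps $\pi_P$ and disclose states one at a time. In each step, disclose first the state of the selected member, and then those of the other newly revealed members in a fixed order. A group becomes *$i$-marked* at the first moment when either $k-h_i$ of its members are known to be open, or the policy decides to select one of its members.

At that moment, at least $h_i$ of its members are not known to be open. Each of these is either known to be closed or has an undisclosed independent fair state. By Hoeffding's inequality, the group has fewer than $h_i/3$ closed members with conditional probability at most $e^{-h_i/18}$.

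Let $\mathcal E_2$ be the event that, for every $i\le T$, each of the first $k^4$ groups to be $i$-marked has at least $h_i/3$ closed members. Then $\Pr[\mathcal E_2]\ge1-Tk^4e^{-\sqrt k/18}=1-o(1)$.

**Progress is at most doubly exponential.** Assume $\mathcal E_1$ and $\mathcal E_2$. Let $S_i$ consist of the first $ik/2$ selections, so that $|S_T|\le k^2$. If $\mu(S_i)\ge\mu_i$, then at most $k^4/2+k^2\le k^4$ groups have been $i$-marked by the end of these selections. In that case,

$$\text{every group that meets }S_i\text{ or is }i\text{-promising for }S_i\text{ has at least }h_i/3\ge\mu_i^3k\text{ closed members.}\tag{5}$$

We prove $\mu(S_t)\ge\mu_t$ for $1\le t\le T$ by strong induction. Call a group *heavy* if more than $k/2$ of its members lie in $S_t$. Order the heavy groups by the time of their first selection, latest first.

From the first selection in the $j$-th heavy group onward, more than $jk/2$ selections of $S_t$ were made. So $j<t$, and this group meets $S_{t-j}$. By (5), its factor in $\mu(S_t)$ is at least $\mu_{t-j}^3$.

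For all other factors, use $1-x\ge4^{-x}$ on $[0,1/2]$. Their product, including $(1-1/k)^{|S_t|}$, is at least $4^{-2|S_t|/k}=4^{-t}$. Hence

$$\log_2\frac1{\mu(S_t)}\le2t+3\sum_{i=1}^{t-1}8^i\le8^t,$$

which completes the induction.

**Conclusion.** By (5) with $i=T$, no entirely open group is fully revealed by $S_T$. Condition the instance on having such a group. Then $\gamma_L\le k+1$, and with probability $1-o(1)$ the policy needs more than $Tk/2$ selections. This bound is uniform over the policy's coins. Averaging yields a fixed instance with expected cost $\Omega(k\log\log k)$. ∎
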